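# The Busiest Block in Distributed Derivative-Free Optimization: Sharp Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed derivative-free methods can be assessed by the largest number of evaluations that any one block receives. We determine how this number must grow with the number of blocks. Consider $N$ smooth nonconvex black boxes of dimension $d$, coupled by linear constraints and a known convex function. Up to a factor $\epsilon^{\tau}$, with $\tau>0$ arbitrary, and logarithms, the best possible count for reaching an $\epsilon$-KKT point is
$$\min\{(N/\epsilon^2)^{d/(d+2)},\ \epsilon^{-d/2}\}$$
once $N$ exceeds a constant. The upper bound is attained by a deterministic method that uses only function values. The lower bound holds for randomized methods, even with derivatives. Blocks with at most two variables therefore scale with essentially no extra cost per block. For $d\ge3$, the count grows like $N^{d/(d+2)}$ until $N\approx\epsilon^{-(d-2)/2}$, although the average count can be kept independent of $N$.

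## 1 Introduction

### 1.1 Background

Decomposition is a standard response to the poor scaling of derivative-free optimization (DFO). When an objective is a sum of low-dimensional terms, each term can be sampled and modeled separately [1, 2]. Fasiku and Tang [1] coordinate trust-region solvers for such terms through a two-level alternating direction method of multipliers (ADMM). They report the maximum number of evaluations over the blocks. On their ARWHEAD benchmark, this count rises only from 3,548 to 13,429 as the dimension rises from 10 to 1,200.

This is a natural cost measure. If each black box is one simulator or one experimental unit, the busiest block limits the running time, however many processors are available. We ask how small this count can be made in the worst case, and whether it can be made independent of the number of blocks.

### 1.2 Problem Description

We consider the smooth problem of [1], with bounds on the block variables:
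$$\min_{x_i\in X,\ \bar x}\ F(x,\bar x)=\sum_{i=1}^N f_i(x_i)+g(\bar x)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i+B\bar x=b,\tag{1}$$
where $X=[-1,1]^d$. Norms without a subscript are Euclidean.

**Assumption 1.** Each $f_i$ has a $1$-Lipschitz gradient on $X$.

**Assumption 2.** Problem (1) is feasible, $g$ is finite and convex, and $g+\|B\cdot\|^2$ has bounded level sets.

A method knows $g$, $A=[A_1\cdots A_N]$, $B$ and $b$. It learns about $f_i$ only by evaluating it. Other computation is not counted. For $\epsilon\in(0,1/2)$, a triple $(x,\bar x,y)$ with $x\in X^N$ is an *$\epsilon$-KKT point* if
$$\begin{gathered}\operatorname{dist}\big(0,\nabla f_i(x_i)+A_i^\top y+\mathcal N_X(x_i)\big)\le\epsilon\quad(i=1,\dots,N),\\ \operatorname{dist}\big(0,\partial g(\bar x)+B^\top y\big)\le\epsilon,\qquad \|Ax+B\bar x-b\|\le\epsilon,\end{gathered}\tag{2}$$
where $\mathcal N_X$ is the normal cone. The first tolerance applies block by block, as does the trust-region stopping test in [1].

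Let $Q_d(N,\epsilon)$ be the infimum of the numbers $Q$ with the following property. Some randomized method, on every instance, returns an $\epsilon$-KKT point with probability at least $2/3$ and evaluates each block at most $Q$ times in expectation. We compare it with
$$Q^*=\min\{(N/\epsilon^2)^{d/(d+2)},\ \epsilon^{-d/2}\}.$$

### 1.3 Relevant Literature

For one black box on a cube, Vavasis [3] obtained $O(\epsilon^{-2d/(d+2)})$ evaluations by following a grid search with gradient descent. Bubeck and Mikulincer [4] lowered the exponent to $2(d-1)/(d+1)$. Hollender and Zampetakis [5] obtained $O(\epsilon^{-(d-1)/2})$ for $d\ge2$, which is optimal for $d=2$. The $\epsilon^{-2}$ lower bound of Carmon et al. [6] uses a dimension that grows with $1/\epsilon$. Recent preprints give sharp exponents in fixed dimension [7, 8], and [9] uses a recursive path construction for second-order oracles.

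All of these results concern a single oracle. Placing their hard functions in one block of (1) gives no dependence on $N$ and, by [4], no exponent above $2(d-1)/(d+1)$. Lower bounds for finite sums, such as [10], use high-dimensional components and count the total number of queries. The analysis in [1] gives no evaluation bound. To our knowledge, the optimal count for the busiest block has not been determined.

Several ideas used below come from earlier work. The grid warm start is from [3], and the incremental upper models are those of Mairal [11]. Our localization step combines Ekeland's principle [12] with the slowly increasing slopes of [4, 5]. Hiding a descending valley in a landscape that slopes the other way is a classical lower-bound device [3–5].

### 1.4 Summary of Contributions

**1. An upper bound for arbitrary linear coupling.** A deterministic derivative-free method evaluates each block $O(Q^*)$ times, up to logarithms (Theorem 1).

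**2. A matching lower bound in both $N$ and $\epsilon$.** For every $\tau>0$ and all $N\ge N_0(d,\tau)$, we prove $Q_d(N,\epsilon)=\Omega(\epsilon^\tau Q^*)$ (Theorem 2). For $d\ge5$ and large $N$, this exceeds $\epsilon^{-2}$.

**3. Unavoidable load imbalance.** An average of $O(\epsilon^{-2d/(d+2)})$ evaluations per block always suffices. For $d\ge3$, that work cannot be spread evenly (Corollary 1).

Section 2 collects two elementary estimates. Section 3 presents and analyzes the algorithm. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Interpolation Models

The *graded grid* with center $a\in X$ and parameter $\theta\in(0,1)$ is the tensor grid whose knots in coordinate $t$ are $\pm1$ and those points $a_t\pm\theta\nu^2/2$, $\nu=0,1,2,\dots$, that lie in $[-1,1]$. It has $O(\theta^{-d/2})$ points.

**Lemma 1.** *Let $f$ satisfy Assumption 1, and let $\tilde f$ be its piecewise multilinear interpolant. On a uniform grid of mesh at most $\delta$, $|\tilde f-f|\le d\delta^2/8$. On the graded grid, $|\tilde f(x)-f(x)|\le\theta\|x-a\|_1$.*

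*Proof.* Linear interpolation on $[t_0,t_1]$ has error at most $(t-t_0)(t_1-t)/2$. Interpolating in one coordinate takes averages, so the errors of the $d$ successive interpolations add. This gives the first claim.

On a graded interval adjacent to $a_t$, the error is at most $\theta|x_t-a_t|/4$. On the interval of index $\nu\ge1$, it is at most $\theta^2(2\nu+1)^2/32\le\theta\cdot\theta\nu^2/2\le\theta|x_t-a_t|$. ∎

### 2.2 Smooth Cutoffs

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $0<\chi'\le2$ on $(0,1)$. Define
$$K(t)=\int_{-\infty}^t\chi,\quad V(u)=\chi(8\|u\|-1),\quad \varphi(u)=1-\chi(12\|u\|-3),\quad H(u)=\sqrt{1+\|u\|^2}.$$
Thus $V$ is a well, equal to $0$ for $\|u\|\le1/8$ and to $1$ for $\|u\|\ge1/4$. Its gradient is a nonnegative multiple of $u$, and
$$\|\nabla V\|\ \text{is bounded away from zero where}\ V\in[1/6,5/6].\tag{3}$$

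For a function $\Gamma$ on a finite set of lattice points, the *plateau extension* $\sum_p\Gamma(p)\varphi(\cdot-p)$ equals $\Gamma(p)$ within distance $1/4$ of $p$.

Let $\operatorname{sat}$ be smooth and odd, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$, with $0\le\operatorname{sat}'\le1$. We write $\operatorname{sat}_R(v)=R\operatorname{sat}(v/R)$, applied coordinatewise.

**Lemma 2.** *Let $\chi_i:\mathbb R\to[0,1]$ satisfy $|\chi_i''|\le C_0$. The gradient and Hessian of $\prod_{i\le n}\chi_i(t_i)$ have norms bounded in terms of $C_0$ only.*

*Proof.* Since $1-\chi_i\ge0$, Taylor's formula gives $(\chi_i')^2\le2C_0(1-\chi_i)$. Consider independent trials with success probabilities $\chi_i(t_i)$. The squared gradient norm is at most $2C_0$ times the probability of exactly one failure. The squared Frobenius norm of the off-diagonal part of the Hessian is at most $8C_0^2$ times the probability of exactly two failures. The diagonal entries are at most $C_0$ in absolute value. ∎

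## 3 Proposed Algorithm

### 3.1 Overview

The method first chooses a starting point using interpolation models and then performs local descent. Every minimization is over the feasible set of (1), and is attained by Assumption 2. We suppress $\bar x$ in the notation. Constants in this section depend only on $d$.

> **Algorithm 1 (Warm start).** Use one of two options.
>
> **(U)** Interpolate each $f_i$ on a uniform grid of mesh at most $\delta$. Return a minimizer of $\sum_i\tilde f_i+g$.
>
> **(G)** Take any feasible $x^0$. For $t=0,\dots,T-1$, interpolate each $f_i$ on the graded grid with center $x_i^t$ and parameter $\theta$, and let $x^{t+1}$ minimize $\sum_i\tilde f_i+g+6\theta(t+1)\|x-x^t\|_1$. Return $x^T$.

> **Algorithm 2 (Descent).** The input is a feasible $\hat x$, numbers $\alpha\ge0$ and $e>0$, and a partition of the blocks into groups $I$. Put $f_I=\sum_{i\in I}f_i$ and $a_I=\hat x_I$.
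>
> **Step 1.** For each new anchor $a_I$, compute $G_I$ with $\|G_I-\nabla f_I(a_I)\|\le e$ by one-sided differences inside $X$. This uses $d+1$ evaluations of each block in $I$. Set
> $$U_I(x_I)=f_I(a_I)+G_I^\top(x_I-a_I)+\|x_I-a_I\|^2.$$
>
> **Step 2.** Let $x$ minimize the convex function $\sum_IU_I+g+\alpha\|x-\hat x\|_1$.
>
> **Step 3.** If some group has $\|x_I-a_I\|>4e$, set $a_I\leftarrow x_I$ for one such group and go to Step 1. Otherwise return the minimizer and a Lagrange multiplier.

### 3.2 Complexity Analysis

**Lemma 3 (Descent).** *Let $D=F(\hat x)-\min_x\{F(x)+\alpha\|x-\hat x\|_1\}$, and let there be $N'$ groups. Algorithm 2 changes an anchor at most $D/(4e^2)+N'/8$ times. Its output satisfies (2) with tolerance $13e+\alpha\sqrt d$.*

*Proof.* With $t=\|x_I-a_I\|$, Assumption 1 gives
$$U_I(x_I)-f_I(x_I)\ge t^2/2-et\ge-e^2/2.$$
The optimal value in Step 2 is therefore at least $F(\hat x)-D-N'e^2/2$, and initially it is at most $F(\hat x)$. A change of anchor lowers the model at the current minimizer by at least $t^2/2-et>4e^2$. This proves the count.

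A multiplier exists because the objective is finite and convex and the constraints are polyhedral. The last two residuals in (2) are then zero. At termination, $\|\nabla U_I(x_I)-\nabla f_I(x_I)\|\le e+3t\le13e$. The $\ell_1$ term contributes at most $\alpha\sqrt d$ to each block residual. ∎

**Lemma 4 (Localization).** *Option (G) satisfies, for every feasible $x$,*
$$F(x^T)\le F(x)+7\theta T\|x-x^T\|_1+8\theta Nd\,2^{-T}.$$

*Proof.* Put $\alpha_t=6\theta(t+1)$ and $\ell_t=\|x^{t+1}-x^t\|_1$. Lemma 1 and the choice of $x^{t+1}$ give
$$F(x^{t+1})+(\alpha_t-\theta)\ell_t\le F(x)+(\alpha_t+\theta)\|x-x^t\|_1.\tag{4}$$
By the triangle inequality,
$$F(x^{t+1})\le F(x)+(\alpha_t+\theta)\|x-x^{t+1}\|_1+2\theta\ell_t.\tag{5}$$
Add (5) with $x=x^{t+2}$ to (4) with index $t+1$ and $x=x^{t+1}$. The result is $(\alpha_{t+1}-\alpha_t-2\theta)\ell_{t+1}\le2\theta\ell_t$, so $\ell_{t+1}\le\ell_t/2$. Since $\ell_0\le2Nd$, the claim follows from (5) with $t=T-1$. ∎

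### 3.3 Parameter Choice

**Theorem 1 (Upper bounds).** *Under Assumptions 1 and 2, Algorithms 1 and 2 find an $\epsilon$-KKT point with any one of the following costs:*

1. *$O\big((N/\epsilon^2)^{d/(d+2)}\big)$ evaluations of each block;*
2. *$O\big(\epsilon^{-d/2}\log^{1+d/2}(N/\epsilon)\big)$ evaluations of each block;*
3. *$O\big(\epsilon^{-2d/(d+2)}\big)$ evaluations per block on average.*

*Proof.* Take $e=\epsilon/26$ throughout. Option (U) with $\alpha=0$ gives $D\le Nd\delta^2/4$ by Lemma 1.

With one group, each block is evaluated $O(\delta^{-d}+N\delta^2/\epsilon^2)$ times. The choice $\delta=(\epsilon^2/N)^{1/(d+2)}$ proves item 1.

With $N$ singleton groups, the total count is $O(N\delta^{-d}+N\delta^2/\epsilon^2)$. The choice $\delta=\epsilon^{2/(d+2)}$ proves item 3.

For item 2, use option (G) with $T=\lceil\log_2(Nd/\epsilon)\rceil$ and $\theta=\epsilon/(14T\sqrt d)$. This costs $O(T\theta^{-d/2})$ evaluations of each block. Then run Algorithm 2 with one group and $\alpha=7\theta T$. Lemma 4 gives $D\le\epsilon^2$, so the anchor changes $O(1)$ times. Finally, $13e+\alpha\sqrt d=\epsilon$. ∎

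## 4 Worst-Case Examples

The examples contain $n$ independent search puzzles, and every approximate KKT point solves all of them. Each puzzle has a few private blocks, which can only confirm a guess. The information needed to guess well is stored in a constant number of shared blocks. A method must either search some private block at great length or do the work for all $n$ puzzles in the shared blocks.

Apart from $d$, $N$, $\epsilon$, the data of (1), and the functions of Section 2.2, notation in this section is new. Fix an integer $k\ge3$ and put $r=d+1$. Constants $C$, $c$ and those in $O(\cdot)$ depend only on $d$ and $k$, unless stated otherwise. Let $q$ be a power of two that is sufficiently large in terms of $d$ and $k$. Choose integers $J$ and $h$ with
$$1\le J\le2k^2,\qquad 0\le h\le\max\{0,J(d-2)/2\},\qquad h+J<rk^2.\tag{6}$$
Set
$$m=q^k,\qquad \Lambda=m^{rk},\qquad n=m^h,\qquad \mu=\begin{cases}m^2,&d=1,\\ m,&d\ge2.\end{cases}$$
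Let $n_J=n$ and $n_j=1$ for $j<J$. Define $S_j$ and $q_j$ by $S_j=q_j^k=n_jm^{j+1}$. By (6), $q_j\le\Lambda$, and $q_j$ divides $q_{j-1}^r$ for $j\ge1$.

### 4.1 A recursive search puzzle

A level-$j$ puzzle has a *secret* $\sigma\in\{0,\dots,q_j-1\}^k$. At level $0$, the secret is uniformly random and one query reveals it.

For $j\ge1$, the puzzle has $m$ *stages*. Stage $l$ consists of $r$ level-$(j-1)$ puzzles $P_{l\nu}$ with secrets $\sigma_{l\nu}$. All $mr$ subpuzzles are independent. Define the increments
$$\Delta_l=\Gamma_j(\sigma_{l1},\dots,\sigma_{lr}):=\sum_{\nu=1}^r q_{j-1}^{\nu-1}\sigma_{l\nu}\bmod q_j,$$
and the checkpoints and secret
$$p_0=0,\qquad p_l=p_{l-1}+(-1)^{l-1}\Delta_l,\qquad \sigma=p_m\bmod q_j.$$
The map $\Gamma_j$ sends the uniform distribution to the uniform distribution. Every $p_l$ lies in $Z_j=\{-mq_j/2,\dots,mq_j/2-1\}^k$.

A query is either a *guess* "is $p_l=p$?" or a query to a subpuzzle. A guess at level $j$ has cost $1/n_j$, and a query at level $0$ has cost $1$.

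**Lemma 5.** *A randomized strategy that outputs the secret of a level-$J$ puzzle with probability at least $2/3$ has expected cost at least $m^J/(2\cdot4^J)$.*

*Proof.* We construct a deterministic referee for each level. It answers truthfully, may volunteer information, and may at some point *open* the puzzle by disclosing it completely. With $D_0=1$ and $D_j=2D_{j-1}^r$, it will satisfy:

- **(a)** Given any history after which the puzzle is closed, each value of $\sigma$ has probability at most $D_j/S_j$.
- **(b)** A strategy of expected cost $\mathcal C$ has the puzzle opened with probability at most $4^j\mathcal C/m^j$.

These properties bound the success probability by $4^J\mathcal C/m^J+D_J/S_J$, which proves the lemma. At level $0$, the referee opens the puzzle at the first query.

At level $j\ge1$, the referee runs the referees of the subpuzzles. When one of them opens its subpuzzle, the whole stage is disclosed and is called open. A guess about $p_l$ is *blind* if one of the stages $1,\dots,l$ is closed. The puzzle is opened at the first of the following events:

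1. a query would bring the accumulated cost above $m^j$;
2. a blind guess is correct;
3. all stages are open.

*Proof of (a).* Fix a history after which the puzzle is closed. Let $\Pi$ be the law of the subpuzzles conditioned only on the answers and disclosures obtained from queries to them. This is a product measure. By induction, the secrets of a closed stage have joint density at most $D_{j-1}^r$ relative to the uniform law. Each value of its increment thus has $\Pi$-probability at most $D_{j-1}^r/S_j$. By independence, the same bound holds for $\sigma$ and for every $p_l$ that involves a closed stage.

It remains to condition on the answers to guesses. If stages $1,\dots,l$ are now open, the answer to a guess about $p_l$ is already determined under $\Pi$. Every other guess was blind and was answered negatively. There were at most $n_jm^j=S_j/m$ guesses. We are therefore conditioning on an event of $\Pi$-probability at least $1-D_{j-1}^r/m\ge1/2$. This proves (a). It also shows that the next blind guess succeeds with probability at most $D_j/S_j$.

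*Proof of (b).* Event 1 has probability at most $\mathcal C/m^j$ by Markov's inequality. Event 2 has probability at most $n_j\mathcal CD_j/S_j\le\mathcal C/m^j$.

For event 3, consider a modified run in which every blind guess is answered negatively. It stops at event 1, at event 3, or when the strategy halts. We let the strategy halt on any history where it is undefined. The two runs coincide unless event 2 occurs, and the modified run processes queries of total cost at most $m^j$. Its expected cost is therefore at most $2\mathcal C$.

The modified run accesses each subpuzzle only through its referee, until its stage is disclosed. For that subpuzzle it is thus a randomized strategy. By induction, the expected number of subpuzzles opened by their own referees is at most $4^{j-1}\cdot2\mathcal C/m^{j-1}$. Event 3 requires $m$ such openings. The three probabilities sum to at most $(2+2\cdot4^{j-1})\mathcal C/m^j\le4^j\mathcal C/m^j$. ∎

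### 4.2 A smooth function whose stationary points solve the puzzles

We define a *module* of level $j$ recursively. It is a function $\Phi_j=\Phi_j^0+\Psi_j$ that encodes $n_j$ level-$j$ puzzles, where $\Phi_j^0$ does not depend on the puzzles. It also has one known output map per puzzle.

At level $0$, the variable is $w\in\mathbb R^k$, and
$$\Phi_0^0(w)=\|w\|^2/2,\qquad \Psi_0(w)=-\sigma^\top\operatorname{sat}_q(w).$$
The output $o(w)$ is the plateau extension of the identity on $\{0,\dots,q-1\}^k$.

At level $j\ge1$, each puzzle has a *lane* $(s,u,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, where $s$ acts as a clock. Put
$$\lambda_0(s)=1-\chi(s-2),\qquad \lambda_m(s)=\chi(s-4m+2),$$
$$\lambda_l(s)=\chi(s-4l+2)-\chi(s-4l-2)\quad(0<l<m).$$
These weights sum to one. On the *handover interval* $(4l-2,4l-1)$, the weight passes from $\lambda_{l-1}$ to $\lambda_l$. Elsewhere exactly one weight is nonzero. Also put
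$$a(s)=1+2K(s+1)-2K(s-4m-3),\qquad R(s)=\tfrac1{16}+\Lambda^2\chi(s).$$
Then $1\le a\le9m$ and $a'\ge0$, with $a'=2$ on $[0,4m+3]$.

Write $u^{[l]}=u$ for even $l$ and $u^{[l]}=u+\operatorname{sat}_\Lambda(v)$ for odd $l$. The lane function of a puzzle $P$ is
$$W(s,u,v;P)=-s+2K(s-4m-2)+a(s)\sum_{l=0}^m\lambda_l(s)V(u^{[l]}-p_l)+K\big(32(\|u\|-R(s))\big).$$
Before the end of the clock range, its slope in $s$ is $-1$ at the bottom of the current well and $+1$ outside it. The last term is a wall that initially confines $u$ to the known well at $p_0$.

The module variable $w$ consists of $n_j$ lanes $(s_i,u_i,v_i)$ and the variables $w_1,\dots,w_r$ of $r$ child modules of level $j-1$. The children are assigned to the current stage of the first unfinished lane by the weights
$$c_{il}=\big[\chi(s_i-4l+3)-\chi(s_i-4l+1)\big]\prod_{i'<i}\chi(s_{i'}-4m-1),\qquad c_i=\sum_{l=1}^mc_{il}.$$
The supports of distinct $c_{il}$ are at distance at least $1$.

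Let $\omega=1/(1000r\mu)$, and let $\tilde\Gamma_j$ be the plateau extension of $\Gamma_j$. For puzzles $P^1,\dots,P^{n_j}$, define
$$\begin{aligned}\Phi_j={}&\sum_i\Big[W(s_i,u_i,v_i;P^i)+\Lambda^{-3}H\big(v_i-c_i\tilde\Gamma_j(o(w_1),\dots,o(w_r))\big)\Big]\\&+\omega\sum_\nu\Big[\Phi_{j-1}^0(w_\nu)+\sum_{i,l}c_{il}\Psi_{j-1}(w_\nu;P^i_{l\nu})\Big].\end{aligned}\tag{7}$$
The part that depends on the puzzles is
$$\Psi_j=-\sum_i a(s_i)\sum_{l=1}^m\lambda_l(s_i)\big(1-V(u_i^{[l]}-p_l^i)\big)+\omega\sum_{\nu,i,l}c_{il}\Psi_{j-1}(w_\nu;P^i_{l\nu}).\tag{8}$$
The outputs are $o_i(w)=\chi(s_i-4m-1)\Omega_j(u_i)$, where $\Omega_j$ is the plateau extension of $p\mapsto p\bmod q_j$ on $Z_j$. We omit the index $i$ when $n_j=1$.

By induction, $|\Psi_j|\le10m$ for $j<J$. Inspection of (7) and (8) also gives, by induction, the following property of each scalar coordinate $t$ of $w$:
$$|t|\ge2\Lambda^2\quad\Longrightarrow\quad\partial_t\Psi_j=0,\quad\partial_to_i=0,\quad t\,\partial_t\Phi_j^0\ge0.\tag{9}$$

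**Lemma 6.** *Let $\delta=\Lambda^{-4}$ and $\|\xi\|\le1/(m\Lambda)$, with the term in $\xi$ omitted when $j=J$. Suppose that, at $w$, the partial gradient of $\Phi_j+\xi^\top o$ in each lane or leaf variable of level $j'\le j$ has norm at most $\delta\omega^{j-j'}$. Then $o_i(w)$ is the secret of $P^i$ for every $i$.*

*Proof.* For $j=0$, the vector with coordinates $w_t-\sigma_t\operatorname{sat}_q'(w_t)$ has norm at most $\delta+Cq\|\xi\|\le1/4$. Hence $|w_t|<q$, so $\operatorname{sat}_q'(w_t)=1$ and $\|w-\sigma\|\le1/4$. Thus $o(w)=\sigma$.

Let $j\ge1$. We show by induction on $i$ that $s_i>4m+2$ and that $o_i$ is correct. Assume this for the earlier lanes and drop the index $i$. Put $\bar V=\sum_l\lambda_l(s)V(u^{[l]}-p_l)$. We first establish two claims:

- **(A)** $\bar V\notin(1/5,4/5)$, and $\bar V=0$ if $s\le0$.
- **(B)** The terms of $\partial_sW$ that contain $R'$ or some $\lambda_l'$ sum to $O(1/m)$.

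**Case 1 ($s\le1$).** The $u$-gradient is the sum of $a\nabla V(u)$ and the gradient of the wall. Both are nonnegative multiples of $u$, so each has norm at most $\delta$. Property (3) gives the first part of (A). The wall contributes at most $2\Lambda^2\delta$ to $\partial_sW$, which gives (B). If $s\le0$, the bound on the wall gradient forces $\|u\|<3/32$, so $\bar V=0$.

**Case 2 ($s>1$, outside the handover intervals).** Claim (B) is immediate, and one weight $\lambda_l$ equals $1$. If $\bar V=1$, we are done. Otherwise $\|u^{[l]}-p_l\|<1/4$, and the wall is inactive. The output has zero $u$-derivative: either $s\le4m+1$, or $l=m$ and $\Omega_j$ is locally constant. Thus $\|a\nabla V(u^{[l]}-p_l)\|\le\delta$, and (3) gives (A).

**Case 3 ($4l-2<s<4l-1$).** The earlier lanes are finished, so $c_{il}=1$ and all other such weights vanish. The gradient in $w_\nu$ is $\omega$ times that of $\Phi_{j-1}(\cdot;P_{l\nu})+\xi_\nu^\top o$, for a vector $\xi_\nu$ with
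$$\|\xi_\nu\|\le C\Lambda^{-2}/\omega\le1/(m\Lambda).$$
By induction on the level, $o(w_\nu)=\sigma_{l\nu}$. The argument of $H$ in (7) is therefore $e:=v-\Delta_l$.

If both active wells have $V=1$, then (A) and (B) hold because $\sum_l\lambda_l'=0$. Otherwise the wall is inactive. Let $y_0,y_1$ be the arguments of the active even and odd wells, so that $y_1-y_0=\operatorname{sat}_\Lambda(v)-\Delta_l$. Let $g_0,g_1$ be the $u$-gradients of the corresponding terms of $W$. They are nonnegative multiples of $y_0,y_1$. With $g_2=\Lambda^{-3}\nabla H(e)$, the hypothesis gives
$$\|g_0+g_1\|\le\delta,\qquad\|D\operatorname{sat}_\Lambda(v)\,g_1+g_2\|\le\delta.$$

We claim that $g_0$, $g_1$ and $g_2$ all have norm at most $3\delta$. This is clear if $g_0=0$ or $g_1=0$. If neither vanishes, then $\|y_1-y_0\|<1/2$. Hence $\operatorname{sat}_\Lambda$ is the identity near $v$, and $e=y_1-y_0$. There are two possibilities.

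- If $\|y_1\|\ge\|y_0\|$, then $g_1^\top g_2\ge0$, so $\|g_1\|,\|g_2\|\le\delta$.
- Otherwise $g_0^\top g_2\le0$. Since $\|g_0-g_2\|\le2\delta$, we get $\|g_0\|,\|g_2\|\le2\delta$.

The claim follows in both cases.

The bound on $g_2$ gives $\|e\|=O(1/\Lambda)$, and hence $|V(y_1)-V(y_0)|=O(1/\Lambda)$. Since $a\le9m$, this proves (B). One of the two wells has weight at least $1/2$, and there $\|\nabla V\|\le6\delta$. Property (3) now gives (A).

**The clock equation.** The children's terms in (7) contribute at most $20rm\omega\le1/50$ to the $s$-derivative. The $H$ terms and $\xi^\top o$ contribute $O(1/m)$. Using (B),
$$\big|-1+2\chi(s-4m-2)+a'(s)\bar V\big|\le1/10.$$
By (A), this is impossible for $s\le4m+2$. It is also impossible for $s\ge4m+3$, where the expression is at least $1$. In the remaining interval it forces $\bar V\le1/5$. Thus $\|u-p_m\|<1/4$, and $o(w)=\sigma$. ∎

### 4.3 Realization by $d$-dimensional black boxes

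**Lemma 7.** *There is $N_0=N_0(d,k)$ such that $Q_d(N,\epsilon)\ge c\,nm^J$ whenever*
$$N\ge N_0n\qquad\text{and}\qquad 1/\epsilon\ge\Lambda^{14}(nm^J)^{1/d}\mu^{J/2}.\tag{10}$$

*Proof.* Draw $n$ independent level-$J$ puzzles.

**Step 1 (Scaling).** Put $E_j=\omega^{-j}$ and $\rho_j=\Lambda^3S_j^{1/d}\sqrt{E_j}$. Obtain $z$ from $w$ by multiplying each level-$j$ variable by $\rho_j$. Define $\Xi(z)=E_J\Phi_J(w)$ and $\Xi^0(z)=E_J\Phi_J^0(w)$.

By (6), $S_j^{1/d}\le m\sqrt{E_j}$, so $E_j/\rho_j\ge\Lambda^{-4}$. Lemma 6 therefore gives:

> $(*)$ If the partial gradient of $\Xi$ in every lane and leaf variable has norm at most $\Lambda^{-8}$, then $z$ determines all $n$ secrets.

We also have $\|\nabla^2\Xi^0\|\le C$. Indeed, a term of level $j\ge1$ is $E_j$ times a function of variables of levels $j$ and $j-1$. By Lemma 2, its unscaled Hessian is $O(\Lambda^4)$, and $E_j\Lambda^4/\rho_{j-1}^2\le C$. The leaf terms are immediate. There are $O(1)$ modules below level $J$. The $n$ top-level lanes interact only through the $c_i$, and near any point at most one $c_i$ is nonzero.

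**Step 2 (Tables and addresses).** Expand (8) down to the leaves, and write each well as a sum over its possible positions $p\in Z_j$. This expresses $\Xi-\Xi^0$ as a sum of *tables* $\sum_e\gamma_eT_e(z)$. Each $T_e$ is known, and each $\gamma_e\in[0,1]$ is determined by one puzzle query.

At level $j\ge1$, there is one table for each module, lane and parity of $l$. An entry $e$ consists of a label $(i,l')$ for each ancestor module and a local label $(l,p)$. The ancestor labels select a subpuzzle. For that subpuzzle,
$$\gamma_e=\mathbf 1[p_l=p],\qquad T_e=-E_j\Big(\prod_{\rm ancestors}c_{il'}\Big)a(s)\lambda_l(s)\big(1-V(u^{[l]}-p)\big).$$
At level $0$, there is one table for each leaf and coordinate $t$, with $\gamma_e=\sigma_t/q$ and $T_e=-(\prod c_{il'})\,q\operatorname{sat}_q(w_t)$. Each top-level lane has two private tables. The other $O(1)$ tables are shared.

Fix a table of level $j$ and put $\eta=\sqrt{10mE_j}\le\rho_j$. The $T_e$ have disjoint supports. Hence $T=\sum_eT_e$ satisfies
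$$|T|\le\eta^2,\qquad\|\nabla T\|\le C\eta,\qquad\|\nabla^2T\|\le C.$$

All label sets have sizes that are powers of two. Write $e$ in binary, with the local label least significant, followed by the labels of levels $j+1,\dots,J$. Let a one in position $t=0,1,\dots$ add $10\eta\,2^{\lfloor t/d\rfloor}$ to coordinate $1+(t\bmod d)$. This assigns distinct addresses $\zeta_e\in10\eta\mathbb Z^d$.

Each address is a sum of one offset per level, depending only on the label of that level. The labels up to level $j'$ take at most $m^{k+1}S_{j'}$ joint values. The offset of level $j'$ therefore has norm at most
$$C\eta(m^{k+1}S_{j'})^{1/d}\le\rho_{j'}/\Lambda.$$

For an interval $I$, put $\hat1_I(s)=1-\chi(4\operatorname{dist}(s,I))$. Attach to an ancestor label $(i,l')$ and to a local label $(l,p)$ the respective cutoffs
$$\hat1_{[4l'-3,4l']}(s_i)\prod_{i'<i}\hat1_{[4m+1,\infty)}(s_{i'}),\qquad \hat1_{\operatorname{supp}\lambda_l}(s)\,\varphi(u^{[l]}-p).$$
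At each level these have disjoint supports. Let $\pi(z)$ be the sum, over levels and labels, of cutoff times offset. Then $\pi=\zeta_e$ on the support of $T_e$. By Lemma 2, the maps
$$\pi^-=\pi,\qquad\pi^+=\pi+(T/\eta,0,\dots,0)$$
satisfy $\|\pi^\pm\|\le\rho_J$, $\|D\pi^\pm\|\le C$ and $\|D^2\pi^\pm\|\le C/\eta$.

Define a function on $\mathbb R^d$ by
$$\Upsilon(x)=\sum_e\gamma_e\,\eta\,(x-\zeta_e)_1\,\varphi\Big(\frac{x-\zeta_e}{4\eta}\Big).$$
For a constant $M\ge2$, we have $\|\nabla\Upsilon\|\le M\eta$ and $\|\nabla^2\Upsilon\|\le M/2$. Since $\Upsilon$ is affine within distance $\eta$ of each address,
$$\Upsilon(\pi^+(z))-\Upsilon(\pi^-(z))=\sum_e\gamma_eT_e(z).\tag{11}$$

**Step 3 (Two black boxes per table).** Define
$$\psi^\pm(x)=\max_{x'}\big\{\pm\Upsilon(x')-\tfrac M2\|x-x'\|^2\big\}.$$
The maximand is strongly concave. Its maximizer satisfies
$$\nabla\psi^\pm(x)=M(x'-x)=\pm\nabla\Upsilon(x').\tag{12}$$
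It follows that $\|x'-x\|\le\eta$, $\|\nabla\psi^\pm\|\le M\eta$ and $\|\nabla^2\psi^\pm\|\le M$. Near $x$, the function $\psi^\pm$ depends only on coefficients with $\|x-\zeta_e\|<3\eta$, and there is at most one. Thus one puzzle query simulates an evaluation, including all derivatives.

Let $\mathcal H$ be the separable Huber function whose partial derivatives are $Mx_t$ clipped to $[-2M\eta,2M\eta]$. Give each table two variables $x^\pm\in\mathbb R^d$, and set
$$G=\Xi^0(z)+\sum_{\text{tables},\pm}\mathcal H(x^\pm-\pi^\pm(z)),\qquad \mathcal F=G+\sum_{\text{tables},\pm}\psi^\pm(x^\pm).$$
The function $G$ does not depend on the puzzles. Private tables of different lanes involve disjoint variables. Steps 1 and 2 therefore show that $\nabla G$ is $L$-Lipschitz for a constant $L\ge M$.

Let $R_0=2\Lambda^2\rho_J$. Consider a point of the cube with half-side $R_0$ centered at the origin. Suppose that, for some normal vector $\mathbf n$ to the cube there, every coordinate of $\nabla\mathcal F+\mathbf n$ is at most $\epsilon'\le1$ in absolute value.

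At a face of the cube in an $x^\pm$ coordinate, the corresponding derivative of $\mathcal F$ has the sign of that coordinate. The normal vector cannot reduce it. Hence $e^\pm:=\nabla\psi^\pm+\nabla\mathcal H$ has coordinates of size at most $\epsilon'$.

Since $\|\nabla\psi^\pm\|\le M\eta$, no clipping occurs, and $\nabla\mathcal H=M(x^\pm-\pi^\pm)$. By (12), $x'-\pi^\pm=e^\pm/M$, so
$$-\nabla\mathcal H=\pm\nabla\Upsilon(\pi^\pm)+O(\epsilon').$$
Each coordinate of $z$ occurs in $O(1)$ of the maps $\pi^\pm$. Differentiating (11) gives $\|\nabla_z\mathcal F-\nabla\Xi\|_\infty\le C\epsilon'$. By (9), the normal vector cannot reduce a coordinate of $\nabla\Xi$ either. We conclude that
$$\|\nabla\Xi(z)\|_\infty\le C\epsilon'.\tag{13}$$

**Step 4 (The instance).** Make each $x^\pm$ a block. Make each coordinate of $z$ a block by adding $d-1$ unused coordinates. This uses at most $N_0n$ blocks, and we add unused blocks to reach $N$. Let $\psi_i$ be the function from Step 3 on a table block, and zero on the other blocks. Take $A=I$, $B=-I$, $b=0$, and
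$$f_i(x_i)=\frac{\psi_i(R_0x_i)}{4LR_0^2}-\frac{\|x_i\|^2}4,\qquad g(\bar x)=\frac{G(R_0\bar x)}{4LR_0^2}+\frac{\|\bar x\|^2}4.$$
All these functions have $1$-Lipschitz gradients, and $g$ is strongly convex. Assumptions 1 and 2 hold, and the known data do not depend on the puzzles.

At an $\epsilon$-KKT point, $\|y-\nabla g(x)\|\le2\epsilon$. Step 3 thus applies at $R_0x$ with $\epsilon'=12LR_0\epsilon$. By (10), $\epsilon'\le Cm\Lambda^{-9}$. Then (13) and $(*)$ show that the point determines all $n$ secrets.

**Step 5 (Counting).** Suppose a method succeeds with probability at least $2/3$ and evaluates each block at most $Q$ times in expectation. An evaluation of one of the $O(1)$ shared blocks has puzzle cost at most $1$. An evaluation of one of the $4n$ private blocks has puzzle cost at most $1/n$. The total expected puzzle cost is at most $CQ$.

Apply Lemma 5 to each puzzle, treating the others as internal randomness. The total expected cost is at least $nm^J/(2\cdot4^J)$. Hence $Q\ge c\,nm^J$. ∎

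### 4.4 The resulting lower bound

**Theorem 2 (Lower bound).** *For every $d\ge1$ and $\tau>0$, there are $N_0,\epsilon_0,c>0$ such that, for all $N\ge N_0$ and $\epsilon\le\epsilon_0$,*
$$Q_d(N,\epsilon)\ \ge\ c\,\epsilon^{\tau}\min\{(N/\epsilon^2)^{d/(d+2)},\ \epsilon^{-d/2}\}.$$
*This holds even if evaluations return all derivatives, $A=I$, $B=-I$, and $g$ is strongly convex with a Lipschitz gradient.*

*Proof.* Take $k$ large enough that $Y:=k^2-14rk\ge2$. Let $q$ be the largest power of two for which $m=q^k$ satisfies $m^{k^2}\le1/\epsilon$. Then $1/\epsilon\le Cm^{k^2}$. The second condition in (10) holds if
$$(h+J)/d+(J/2)\log_m\mu\le Y.\tag{14}$$

If $d=1$, take $h=0$ and $J=\lfloor Y/2\rfloor$. Conditions (6) and (14) hold, and Lemma 7 gives $Q_d\ge c\,m^{Y/2-1}$.

If $d\ge2$, let $h\ge0$ be the largest integer with $N_0m^h\le N$ and $h\le Y(d-2)/2$. Put
$$J=\Big\lfloor\frac{2(dY-h)}{d+2}\Big\rfloor.$$
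Then $Y\le J\le2Y$, and (6) and (14) hold. Since $h+J\ge d(h+2Y)/(d+2)-1$, Lemma 7 gives
$$Q_d\ge c\,m^{-2}\Big(\min\{N,\ m^{Y(d-2)/2}\}\,m^{2Y}\Big)^{d/(d+2)}.$$

Now $m^Y\ge c\,\epsilon^{-1+14r/k}$ and $m\le\epsilon^{-1/k^2}$. In both cases we obtain $Q_d\ge c\,\epsilon^{C_d/k}Q^*$, where $C_d$ depends only on $d$. It remains to choose $k\ge C_d/\tau$. ∎

**Corollary 1 (Load imbalance).** *Let $d\ge3$, $\tau>0$, $\epsilon\le\epsilon_0$ and $N_0\le N\le\epsilon^{-(d-2)/2}$. Consider any method that, on every instance, succeeds with probability at least $2/3$ and attains the average count of Theorem 1(3) in expectation. On some instance, the expected count of its busiest block is $\Omega(\epsilon^\tau N^{d/(d+2)})$ times its expected average count.*

*Proof.* In this range, $Q^*=N^{d/(d+2)}\epsilon^{-2d/(d+2)}$. Apply Theorem 2. ∎

**Remark 1.** The ARWHEAD decomposition in [1] has $d=5$. For general problems with this block size, an average of $O(\epsilon^{-10/7})$ evaluations suffices. In the worst case, the busiest block needs about $N^{5/7}\epsilon^{-10/7}$ evaluations, leveling off at about $\epsilon^{-5/2}$.

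**Remark 2.** The final stationarity condition in [1] bounds the Euclidean norm of all block residuals together. This is stronger than (2), so Theorem 2 applies to it. Theorem 1(1) also applies, because its proof uses one group and $\alpha=0$. For $d\ge3$ and $N_0\le N\le\epsilon^{-(d-2)/2}$, the two criteria therefore have the same cost up to $\epsilon^\tau$.

## 5 Conclusion

We have determined the exponents in $N$ and $\epsilon$ that govern the busiest block in smooth, linearly coupled black-box optimization. For $d\le2$, the count is essentially $\epsilon^{-d/2}$, with at most polylogarithmic growth in $N$. For $d\ge3$, it grows polynomially with $N$ before reaching that level, even though the average count need not grow.

These are worst-case statements about evaluations. Algorithm 1 globally minimizes nonconvex surrogates, which may be computationally expensive. The two bounds differ by $\epsilon^\tau$ and logarithms, and the constant $N_0$ is large. Closing this gap, and identifying coupling structures that permit a balanced load when $d\ge3$, remain open.
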